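# Causal distributionally robust sensitivities from Itô's product rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Obłój computed the first-order effect of model uncertainty on an expectation when rival models are penalized through a causal transport cost. Their central theorem concerns martingale perturbations of Brownian motion, and its proof rests on a new stochastic Fubini theorem for forward integrals. We give a short proof in which one application of Itô's product rule replaces this anticipating calculus. The argument also clarifies the Malliavin trace in their formula. Under their assumptions an averaged trace always exists and gives the sensitivity. It equals the pointwise trace under a domination condition, which the original proof uses in a stronger form and which we show cannot be dropped. We also prove their other three sensitivity theorems.

*Keywords*: distributionally robust optimization, causal optimal transport, martingale representation, Malliavin trace.

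## 1 Introduction

An expectation computed in a model $\mu$ is only as reliable as the model. To measure this dependence, one lets an adversary replace $\mu$ by another law $\nu$, at a price that grows with their discrepancy. For laws of processes the discrepancy should respect the flow of information, which leads to the causal and bicausal transport costs $d_{\mathfrak c}$ and $d_{\mathfrak{bc}}$. Jiang and Obłój (2024), cited below as [JO], study

$$V(\delta)=\sup_{\nu}\Big\{E_\nu[f(X)]-\delta L\big(d_{\mathfrak c}(\mu,\nu)^{1/p}/\delta\big)\Big\}\tag{1.1}$$

and its version over the set $\mathscr M$ of martingale laws,

$$V_{\rm Mart}(\delta)=\sup_{\nu\in\mathscr M}\Big\{E_\nu[f(X)]-\delta L\big(d_{\mathfrak{bc}}(\mu,\nu)^{1/p}/\delta\big)\Big\}.\tag{1.2}$$

Both are set equal to $E_\mu[f(X)]$ at $\delta=0$. The sensitivities $\Upsilon$ and $\Upsilon_{\rm Mart}$ are their right derivatives there.

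The method of linearizing and then using $L^p$–$L^q$ duality comes from the static theory of Bartl et al. (2021), extended to general penalties by Nendel and Sgarabottolo (2022). Discrete-time adapted versions are due to Bartl and Wiesel (2023) and, for two-period martingales, to Sauldubois and Touzi (2024). Later discrete-time work covers higher-order expansions (Sauldubois, 2026) and Gaussian perturbations (Acciaio et al., 2026).

[JO] compute both sensitivities in discrete and in continuous time. Most of their machinery serves the last of these four results, their Theorem 4.17, of which we know no other proof. There $\mu$ is Wiener measure, the cost is the quadratic variation $[Y-X]_T$, and $f(X)=U(H)$ with $H=\int_0^T\langle h_t(X),dX_t\rangle$. With $\mathbf D$ the Malliavin derivative and $L^*$ the conjugate of $L$, the result is

$$\Upsilon_{\rm Mart}=L^*(\|\varphi\|_{\mathbb L^2}),\qquad \varphi_t={}^{\rm p}\big\{\mathbf D_{t+}\mathbf D_tU(H)-U'(H)(\mathbf D_th_t)^\top\big\}.\tag{1.3}$$

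The difficulty is the feedback of the perturbation through $h$. It produces a forward integral inside an Itô integral. [JO] exchange the two by a new Fubini theorem with a correction term (their Theorem 3.12, built on Proposition 7.1). They then compute the mean of the resulting forward integral (their Proposition 3.11).

We take expectations first. Write $E[U'(H)|\mathcal F_t]=P_t=P_0+\int_0^t\langle Z,dX\rangle$. The Itô isometry turns the outer integral into a Lebesgue integral, and the feedback then enters only through

$$\Gamma_s=\int_s^T(\mathbf D_sh_t)Z_t\,dt .$$

This is the covariation of two ordinary martingales, whose terminal values are $U'(H)$ and $\mathbf D_sH$. The product of those values is $\mathbf D_sU(H)$. Itô's product rule therefore expresses $\Gamma_s$ through $\mathbf D_sU(H)$, and (1.3) can be read off, correction term included. The proof uses no stochastic Fubini theorem and nothing about forward integrals beyond their definition.

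The closest earlier argument is that of Bartl, Neufeld and Park (2023). We borrow from it the use of the martingale representation of $U'(H)$. Their integrands do not react to the perturbation, so $\Gamma$ does not appear there.

One point of the statement needs care. To let $t\downarrow s$ in $\mathbf D_t\mathbf D_sU(H)$ under an integral, [JO] use a domination hypothesis that appears in their Proposition 3.11 but not among the assumptions of their theorem. From the listed assumptions alone we prove (1.3) with the trace defined by averaging, in the manner of Russo and Vallois (1993). We obtain the pointwise trace under a weaker domination hypothesis than theirs. An example shows that the pointwise version is false without such a hypothesis.

The other three theorems follow from a single linearization lemma. We need neither the discretization of the transport problem nor the density result for bicausal maps used in [JO]. No result of [JO] is assumed anywhere.

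Sections 2 and 3 collect notation and tools. Section 4 states the theorems and reduces each to two estimates. These are verified in Section 5 for discrete time and in Section 6 for continuous time; the main argument is Section 6.2. Section 7 contains a chain rule and the example, neither of which enters the main argument.

## 2 Preliminaries

### 2.1 Notations

Let $d\ge1$, $p>1$ and $1/p+1/q=1$. The path space $\mathcal X$ is $\{0\}\times(\mathbb R^d)^N$ or $C_0([0,T];\mathbb R^d)$. It carries the uniform norm $\|\cdot\|_\infty$ and the canonical filtration $(\mathcal F_t)$, made right-continuous in continuous time. In discrete time, $\int dt$ means $\sum_{t=1}^N$ and $\dot\eta_t=\eta_t-\eta_{t-1}$. Throughout, $E_\mu\|X\|_\infty^p<\infty$.

We write $\|\cdot\|_\alpha$ for the $L^\alpha$-norm of a random variable. For processes we set

$$(A,B)=E\int\langle A_t,B_t\rangle\,dt,\qquad \|A\|_{\mathbb L^\alpha}^\alpha=E\int|A_t|_{l_\alpha}^\alpha\,dt .$$

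Norms and inner products of matrices are taken entrywise. The optional and predictable projections under $\mu$ are ${}^{\rm o}A$ and ${}^{\rm p}A$. In continuous time, the laws in $\mathscr M$ are required to be square-integrable with absolutely continuous quadratic variation, and $[M]=\sum_i[M^i]$. Constants $C$ and terms $o(\cdot)$ are uniform over the couplings under consideration.

### 2.2 Causal optimal transport

Let $(X,Y)$ be the coordinates on $\mathcal X\times\mathcal X$. Let $(\mathcal G_t)$ be the filtration of $Y$, and put $\mathcal H_t=\mathcal F_t\otimes\mathcal G_t$. A coupling $\pi(dx,dy)=\mu(dx)\pi(x,dy)$ is *causal* if $\pi(\cdot,B)$ is $\mathcal F_t$-measurable up to $\mu$-null sets for all $t$ and $B\in\mathcal G_t$. It is *bicausal* if this also holds with the coordinates exchanged. See Lassalle (2018), Acciaio et al. (2020) and Cont and Lim (2024). Minimizing $E_\pi[c(X,Y)]$ over these two classes defines $d_{\mathfrak c}$ and $d_{\mathfrak{bc}}$.

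Let $\pi$ be causal and let $\xi$ be an integrable function of $X$. For $A\in\mathcal F_t$ and $B\in\mathcal G_t$ we have $E_\pi[\xi1_{A\times B}]=E_\mu[\xi1_A\pi(X,B)]$. Hence

$$E_\pi[\xi|\mathcal H_t]=E_\mu[\xi|\mathcal F_t].\tag{2.1}$$

So $X$ and $Y$ are $(\mathcal H_t)$-martingales under any bicausal coupling of martingale laws. If $Y$ is adapted to the augmented filtration of $X$, their joint law is causal by definition. It is bicausal if $X$ is also adapted to that of $Y$.

**Lemma 2.1.** *Let $\mu$ be Wiener measure, let $\sigma\in\mathbb L^2$ be a predictable $d\times d$ matrix process, and put $Y=\int_0^\cdot\sigma^\top dX$. The law of $(X,Y)$ is bicausal in each of the following cases:*

*(a) $\sigma$ is invertible and elementary, that is, $\sigma=\sum_k\sigma_k1_{(t_k,t_{k+1}]}$ on a finite partition, with $\sigma_k$ bounded and $\mathcal F_{t_k}$-measurable;*

*(b) $\sigma$ has positive diagonal and is always upper triangular, or always lower triangular.*

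*Proof.* In case (a), $X_t-X_{t_k}=(\sigma_k^\top)^{-1}(Y_t-Y_{t_k})$ on $(t_k,t_{k+1}]$. By induction on $k$, $X$ is adapted to $Y$. In case (b), $\sigma^\top\sigma$ is the density of the matrix quadratic variation of $Y$, and it determines $\sigma$ continuously by Cholesky factorization. So $\sigma$ agrees a.e. with a process predictable for $Y$, and $X=\int(\sigma^\top)^{-1}dY$ is adapted to $Y$. ∎

Case (b) is the triangular form of a familiar argument for positive definite volatilities; see Soner, Touzi and Zhang (2011).

## 3 Some tools from stochastic calculus

### 3.1 Classical Malliavin derivative

Let $\mu$ be Wiener measure. For an integrable scalar or vector $F$, martingale representation gives a unique predictable process $\mathcal RF$ with

$$E[F|\mathcal F_t]=E[F]+\int_0^t(\mathcal R_uF)^\top dX_u .$$

For a vector $F$ we use the convention $(\mathbf D_tF)_{ij}=\mathbf D_t^iF^j$. We need the chain and product rules for $\mathbf D$ and two standard facts.

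- The Clark–Ocone formula: $\mathcal R_tF=E[\mathbf D_tF|\mathcal F_t]$ for $F\in\mathbf D^{1,1}$ (Karatzas, Ocone and Li, 1991). This space contains products of two elements of $\mathbf D^{1,2}$.
- If $h\in L^2([0,T];\mathbf D^{1,2})$ is adapted and $H=\int_0^T\langle h,dX\rangle$, then $H\in\mathbf D^{1,2}$ and, for a.e. $s$ (Nualart, 2006, Section 1.3),

$$\mathbf D_sH=h_s+\int_s^T\mathbf D_sh_t\,dX_t.\tag{3.1}$$

### 3.2 Pathwise Malliavin derivative

Following [JO], $\langle\mathbb D_tf(x),v\rangle$ is the derivative of $f$ at $x$ in the direction $v1_{\{\cdot\ge t\}}$. In discrete time this gives $\mathbb D_n=\partial_n+\dots+\partial_N$.

In continuous time, $f\in\mathbb D^1_b$ means that $f$ extends to càdlàg paths with the following properties:

- $f$ and each $\mathbb D_tf$ are continuous in the uniform norm;
- $\mathbb Df$ is bounded on bounded sets, uniformly in $t$;
- $\mathbb D_{t_n}f(x^n)$ has a limit $\mathbb D_{t-}f(x)$ whenever $t_n\uparrow t$, $t_n<t$, and $x^n\to x$ uniformly.

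**Lemma 3.1.** *Let $f\in C^1$ in discrete time, or $f\in\mathbb D_b^1$ in continuous time. For $x,\eta\in\mathcal X$, with $\eta$ absolutely continuous in the second case,*

$$f(x+\eta)-f(x)=\int_0^1\!\!\int\langle\mathbb D_tf(x+u\eta),\dot\eta_t\rangle\,dt\,du .$$

This is essentially Proposition 3.6 of [JO]. We include their argument in Section 7.

### 3.3 Averages near the diagonal

For a random kernel $(g_{s,t})_{s<t}$ and $e>0$, set

$$(A_eg)_t=\frac1e\int_{(t-e)^+}^tg_{s,t}\,ds .$$

**Lemma 3.2.** *Let $\alpha\ge1$ and $\bar g\in\mathbb L^\alpha$. Let $g'_{s,t}$ be either $g_{s,t}-\bar g_s$ or $g_{s,t}-\bar g_t$. Suppose that $E|g'_{s,t}|^\alpha$ is bounded by an integrable function of $s$ and, for a.e. $s$, tends to $0$ as $t\downarrow s$. Then $A_eg\to\bar g$ in $\mathbb L^\alpha$ as $e\to0$.*

*Proof.* By Jensen's inequality, Fubini's theorem and dominated convergence,

$$\|A_eg'\|_{\mathbb L^\alpha}^\alpha\le C\int_0^T\frac1e\int_s^{(s+e)\wedge T}E|g'_{s,t}|^\alpha\,dt\,ds\to0 .$$

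The averages of the kernel $\bar g_s$ converge to $\bar g$ by continuity of translations in $\mathbb L^\alpha$. Those of the kernel $\bar g_t$ equal $(1\wedge t/e)\,\bar g_t$. ∎

## 4 Sensitivity of (bi)causal DRO

**Assumption 4.1.** The penalty $L:[0,\infty]\to[0,\infty]$ is non-decreasing, $L(0)=0$, and $L(u)/u^p\to\infty$ as $u\to\infty$.

We do not need $L$ to be continuous, so the ball constraint $L=+\infty1_{(1,\infty]}$ is included. The conjugate $L^*(v)=\sup_{0\le u<\infty}\{uv-L(u)\}$ is finite and convex on $\mathbb R$, hence continuous.

### 4.1 Discrete-time results

The cost is $c(x,y)=\sum_n|\dot x_n-\dot y_n|_{l_p}^p$. The two theorems below are Theorems 4.3 and 4.6 of [JO].

**Assumption 4.2.** $f\in C^1$ and $|\mathbb Df(x)|\le C(1+\|x\|_\infty^{p-1})$.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, $\Upsilon$ exists and equals $L^*(\|{}^{\rm o}\mathbb Df\|_{\mathbb L^q})$.*

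**Theorem 4.4.** *If in addition $\mu\in\mathscr M$, then $\Upsilon_{\rm Mart}$ exists and*

$$\Upsilon_{\rm Mart}=L^*\Big(\inf\big\{\|{}^{\rm o}\mathbb Df-g\|_{\mathbb L^q}:g\in\mathbb L^q\text{ predictable}\big\}\Big).$$

*For $p=2$ the infimum is attained at $g={}^{\rm p}\mathbb Df$.*

### 4.2 Continuous-time results

Under the *hyperbolic* scaling, $c(x,x+\eta)=\int_0^T|\dot\eta_t|_{l_p}^p\,dt$ if $\eta$ is absolutely continuous, and $c=\infty$ otherwise. The next theorem is Theorem 4.11 of [JO].

**Assumption 4.5.** $f\in\mathbb D_b^1$, $|f(x)|\le C(1+\|x\|_\infty^p)$ and $|\mathbb D_tf(x)|\le C(1+\|x\|_\infty^{p-1})$.

**Theorem 4.6.** *Under Assumptions 4.1 and 4.5, $\Upsilon$ exists and equals $L^*(\|{}^{\rm o}\mathbb Df\|_{\mathbb L^q})$.*

Under the *parabolic* scaling, $p=2$, $\mu$ is Wiener measure and $c(X,Y)=[Y-X]_T$. The objective is

$$f(Y)=U(H(Y)),\qquad H(Y)=\int_0^T\langle h_t(Y),dY_t\rangle,\qquad h_t(Y)=h(t,Y_{\cdot\wedge t}).$$

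We abbreviate $h_t=h_t(X)$, $H=H(X)$ and $\Psi_{s,t}=\mathbf D_sh_t$. For a bicausal coupling of $\mu$ with a law in $\mathscr M$, we put

$$M=Y-X,\qquad \varepsilon^2=E[M]_T,\qquad m_s^e=\frac{M_{(s+e)\wedge T}-M_s}{e},\qquad K_t^e=\int_0^t\Psi_{s,t}^\top m_s^e\,ds .$$

The following is Assumption 4.16 of [JO], with the definition of the forward integral $K_t=\int_0^t\Psi_{s,t}^\top d^-M_s$ written out. The derivatives it mentions are understood to exist in the $\mathbf D^{1,2}$ sense and to have jointly measurable versions.

**Assumption 4.7.** The map $h$ is bounded and Borel, and $U\in C^2$ has $U''$ bounded. For some $\gamma\in(1,2)$ and every coupling as above:

1. $E\sup_t|h_t(Y)-h_t|^2=o(\varepsilon)$;
2. there is a process $K$ with $\|\sup_t|K^e_t-K_t|\|_\gamma\to0$ as $e\to0$;
3. $\|\sup_t|h_t(Y)-h_t-K_t|\|_\gamma=o(\varepsilon)$;
4. $\sup_{s,t}|\Psi_{s,t}|\in L^{2\gamma/(2-\gamma)}$;
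5. for every $s$, $E|\Psi_{s,t}-\Psi_{t,t}|^2\to0$ as $t\downarrow s$;
6. for every $s$, $\mathbf D_tH$ and $\mathbf D_t\mathbf D_sH$ converge in $L^2$ as $t\downarrow s$.

By condition 6 and the Cauchy–Schwarz inequality,

$$\mathbf D_t\mathbf D_sU(H)=U''(H)\,\mathbf D_tH(\mathbf D_sH)^\top+U'(H)\,\mathbf D_t\mathbf D_sH$$

has a limit $\mathbf D_{s+}\mathbf D_sU(H)$ in $L^1$ as $t\downarrow s$. We call this limit *dominated* if

$$E|\mathbf D_t\mathbf D_sU(H)|\le b(s)\quad\text{for all }s<t,\ \text{ with }b\in L^1([0,T]).\tag{D}$$

**Theorem 4.8.** *Let Assumptions 4.1 and 4.7 hold. As $e\to0$, the processes*

$$\tau^e_t=\frac1e\int_{(t-e)^+}^tE[\mathbf D_t\mathbf D_sU(H)|\mathcal F_t]\,ds$$

*converge weakly in $\mathbb L^1$ to a process $\tau$. The process $\varphi_t=\tau_t-{}^{\rm p}\{U'(H)(\mathbf D_th_t)^\top\}$ belongs to $\mathbb L^2$, and*

$$V_{\rm Mart}(\delta)=V_{\rm Mart}(0)+L^*(\|\varphi\|_{\mathbb L^2})\,\delta+o(\delta).$$

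*If (D) holds, then $\tau_t={}^{\rm p}\{\mathbf D_{t+}\mathbf D_tU(H)\}$, so $\varphi$ is the process in (1.3).*

**Remark 4.9.** The proof in [JO] applies their Proposition 3.11 to $\mathbf DU(H)$. That proposition requires $\sup_{s,t}|\mathbf D_t\mathbf D_sU(H)|\in L^2$, which implies (D). Condition (D) also holds whenever $\mathbf D_tH$ and $\mathbf D_t\mathbf D_sH$ are bounded in $L^2$, as in their example $h_t=\sigma(t,X_t)$ with $\sigma\in C_b^{1,2}$. It cannot simply be omitted.

**Proposition 4.10.** *There are $L$, $U$ and $h$ satisfying Assumptions 4.1 and 4.7, with $L$ continuous, for which (1.3) is false when $\mathbf D_{s+}\mathbf D_sU(H)$ is the limit at each fixed $s$.*

### 4.3 A general strategy of the proofs

Call a coupling with first marginal $\mu$ *admissible* if it has finite expected cost and is allowed in the problem at hand. For (1.1) this means causal. For (1.2) it means bicausal with second marginal in $\mathscr M$. Set

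$$\varepsilon=\varepsilon(\pi)=E_\pi[c(X,Y)]^{1/p},\qquad G(\pi)=E_\pi[f(Y)-f(X)].$$

The next lemma is a shortened form of the reduction in Section 4.4 of [JO].

**Lemma 4.11.** *Let Assumption 4.1 hold and let $r\ge0$. Suppose that:*

*(A) $G(\pi)\le C(1+\varepsilon^p)$ and $G(\pi)\le r\varepsilon+o(\varepsilon)$ for all admissible $\pi$;*

*(B) for each $r'<r$ and all small $z>0$, some admissible $\pi$ has $\varepsilon(\pi)\le z$ and $G(\pi)\ge r'z$.*

*Then the sensitivity exists and equals $L^*(r)$.*

*Proof.* Write $V$ for either value function and fix $r'>r$. By (A), $G(\pi)\le r'\varepsilon+C'\varepsilon^p$ for some $C'$. Since $G$ depends only on the marginals, we may minimize the right side over couplings. Writing the infimum of $\varepsilon$ as $\delta u$, we get

$$\frac{V(\delta)-V(0)}\delta\le\sup_{u\ge0}\{r'u+C'\delta^{p-1}u^p-L(u)\}.$$

For $\delta\le1$ the bracket is negative outside a fixed bounded interval. Its supremum is therefore at most $L^*(r')+O(\delta^{p-1})$. Let $\delta\to0$ and then $r'\downarrow r$.

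For the lower bound, (B) with $z=u\delta$ gives $\liminf_{\delta\to0}(V(\delta)-V(0))/\delta\ge r'u-L(u)$ for all $r'<r$ and $u>0$. The choice $\nu=\mu$ covers $u=0$. Let $r'\uparrow r$ and maximize over $u$. ∎

## 5 Proofs of discrete-time results

The first lemma covers the hyperbolic scaling as well.

**Lemma 5.1.** *Let Assumption 4.2 or 4.5 hold. Let $\pi$ be causal with $\varepsilon<\infty$, and put $a=\dot\eta$ for $\eta=Y-X$. Then $G(\pi)\le C(1+\varepsilon^p)$ and*

$$G(\pi)=({}^{\rm o}\mathbb Df,a)+o(\varepsilon).\tag{5.1}$$

*Proof.* Let $\varrho=c(X,Y)^{1/p}$, so that $\|\varrho\|_p=\|a\|_{\mathbb L^p}=\varepsilon$ and $\|Y-X\|_\infty\le C\varrho$. The first bound follows because $f$ has growth of order $p$. Define

$$w(x,z)=\sup\big\{\|\mathbb Df(y)-\mathbb Df(x)\|_{L^q(dt)}:c(x,y)\le z^p\big\}.$$

By dominated convergence, $\mathbb Df:\mathcal X\to L^q(dt)$ is continuous. So $w$ is lower semicontinuous and $w(x,z)\to0$ as $z\to0$. Also $w(x,z)^q\le C(1+\|x\|_\infty^p+z^p)$.

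Lemma 3.1 and Hölder's inequality give $|G(\pi)-(\mathbb Df(X),a)|\le\varepsilon\|w(X,\varrho)\|_q$, and

$$E[w(X,\varrho)^q]\le E_\mu[w(X,\sqrt\varepsilon)^q]+CE\big[(1+\|X\|_\infty^p)1_{\{\varrho>\sqrt\varepsilon\}}\big]+C\varepsilon^p .$$

The law of $X$ is fixed and $\pi(\varrho>\sqrt\varepsilon)\le\varepsilon^{p/2}$. Hence the right side tends to $0$ with $\varepsilon$, uniformly in $\pi$.

Finally, $a_t$ is $\mathcal H_t$-measurable; in continuous time take the left derivative, and $0$ where it does not exist. Applying (2.1) for each $t$ gives $(\mathbb Df(X),a)=({}^{\rm o}\mathbb Df,a)$. ∎

*Proof of Theorem 4.3.* Let $r=\|{}^{\rm o}\mathbb Df\|_{\mathbb L^q}$. Lemma 5.1 and Hölder's inequality give (A). By duality there is an optional $a$ with $\|a\|_{\mathbb L^p}\le1$ and $({}^{\rm o}\mathbb Df,a)=r$. The process $Y=X+z\int_0^\cdot a_t\,dt$ is adapted to $X$, so its coupling with $X$ is causal. Now (5.1) gives (B). ∎

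*Proof of Theorem 4.4.* Let $r$ be the infimum in the statement. Under an admissible coupling, the $a_n$ are $(\mathcal H_n)$-martingale differences. So any predictable $g\in\mathbb L^q$ may be subtracted from ${}^{\rm o}\mathbb Df$ in (5.1), and (A) follows.

Among $(\mathcal F_n)$-adapted processes, the martingale differences form the annihilator of the predictable ones. By the Hahn–Banach theorem, $r$ is the supremum of $({}^{\rm o}\mathbb Df,a)$ over martingale differences with $\|a\|_{\mathbb L^p}\le1$. By density we may restrict the supremum to

$$a_n=\psi_n(X_1,\dots,X_n)-E[\psi_n|\mathcal F_{n-1}],\qquad \psi_n\text{ bounded and Lipschitz}.$$

Define a martingale $Y$ by $\dot Y_n=\dot X_n+za_n$. For small $z$, $X_n$ is the unique fixed point of the contraction

$$x\mapsto X_{n-1}+\dot Y_n+zE[\psi_n|\mathcal F_{n-1}]-z\psi_n(X_1,\dots,X_{n-1},x).$$

By induction $X$ is adapted to $Y$, so the coupling is bicausal, and (5.1) gives (B). For $p=2$, the predictable projection is the orthogonal projection onto predictable processes. ∎

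## 6 Proofs of continuous-time results

### 6.1 Hyperbolic scaling

*Proof of Theorem 4.6.* Lemma 5.1 holds in this setting, so the proof of Theorem 4.3 applies word for word. ∎

### 6.2 Parabolic scaling

*Proof of Theorem 4.8.* Put

$$P_t=E[U'(H)|\mathcal F_t],\qquad Z=\mathcal R\,U'(H),\qquad \Gamma_s=\int_s^T\Psi_{s,t}Z_t\,dt,\qquad \kappa_{s,t}=\mathcal R_t\Gamma_s .$$

Since $h$ and $U''$ are bounded, $U'(H)$ has moments of all orders. By the Burkholder–Davis–Gundy (BDG) inequality, so does $\zeta=(\int_0^T|Z_t|^2dt)^{1/2}$. The exponent in condition 4 exceeds $2$, so $\Gamma_s$ is bounded in $L^2$. Hence

$$\varphi^e=Zh^\top+A_e\kappa$$

lies in the Hilbert space $\mathbb H$ of $(\mathcal F_t)$-predictable matrix processes in $\mathbb L^2$. None of these objects depends on a coupling.

Under an admissible coupling, $X$ is an $(\mathcal H_t)$-Brownian motion and $M$ is a square-integrable martingale. Take the Kunita–Watanabe decomposition $M=\int\theta^\top dX+M^\perp$. Then $\|\theta\|_{\mathbb L^2}\le\varepsilon$.

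**Step 1: linearization.** The bound $G(\pi)\le C(1+\varepsilon^2)$ holds because $h$ is bounded and $U$ grows at most quadratically. With $\Delta_t=h_t(Y)-h_t$,

$$H(Y)-H=\int_0^T\langle\Delta,dX\rangle+\int_0^T\langle h(Y),dM\rangle .$$

By condition 1, this variable has second moment $o(\varepsilon)$. Taylor's formula and the Itô isometry give

$$G(\pi)=E[U'(H)(H(Y)-H)]+o(\varepsilon)=(Z,\Delta)+(Zh(Y)^\top,\theta)+o(\varepsilon).$$

Replace $\Delta$ by $K$ and $h(Y)$ by $h$. The error is at most

$$\sqrt T\,\|\zeta\|_{\gamma/(\gamma-1)}\,\big\|\sup_t|\Delta_t-K_t|\big\|_\gamma+\varepsilon\,\|\zeta\|_4\,\big\|\sup_t|\Delta_t|\big\|_4 ,$$

which is $o(\varepsilon)$ by conditions 3 and 1 and the boundedness of $h$. Thus

$$G(\pi)=\Lambda(\pi)+o(\varepsilon),\qquad \Lambda(\pi)=(Z,K)+(Zh^\top,\theta).\tag{6.1}$$

**Step 2: the gradient.** By the ordinary Fubini theorem, and the Itô isometry for each fixed $s$,

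$$(Z,K^e)=\int_0^TE\langle\Gamma_s,m_s^e\rangle\,ds=\int_0^T\frac1e\int_s^{(s+e)\wedge T}E\langle\kappa_{s,t},\theta_t\rangle\,dt\,ds=(A_e\kappa,\theta).$$

Condition 2 and Hölder's inequality therefore give

$$\Lambda(\pi)=\lim_{e\to0}(\varphi^e,\theta)\qquad\text{for every admissible }\pi .\tag{6.2}$$

By Lemma 2.1(b) with $\sigma={\rm Id}+\theta$, every upper or lower triangular $\theta\in\mathbb H$ with non-negative diagonal arises from an admissible coupling. Each element of $\mathbb H$ is a linear combination of three such processes. So $(\varphi^e,\theta)$ converges for every $\theta\in\mathbb H$. By the Banach–Steinhaus theorem, applied along $e=1/n$, the limit is continuous in $\theta$. In other words, $\varphi^e$ converges weakly to some $\varphi\in\mathbb H$.

For an arbitrary admissible $\pi$, the map $\psi\mapsto(\psi,\theta)$ is a continuous linear functional on $\mathbb H$. Hence (6.1) and (6.2) yield $\Lambda(\pi)=(\varphi,\theta)$ and

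$$G(\pi)=(\varphi,\theta)+o(\varepsilon).\tag{6.3}$$

**Step 3: the sensitivity.** Let $r=\|\varphi\|_{\mathbb L^2}$. The Cauchy–Schwarz inequality in (6.3) gives (A). Given $r'<r$, density provides an elementary $\vartheta$ with $\|\vartheta\|_{\mathbb L^2}\le1$ and $(\varphi,\vartheta)>r'$. For small $z$, Lemma 2.1(a) applies to $\sigma={\rm Id}+z\vartheta$, and (6.3) gives (B). By Lemma 4.11, $\Upsilon_{\rm Mart}=L^*(r)$.

**Step 4: the formula for $\varphi$.** For $t\ge s$ let $J_{s,t}=h_s+\int_s^t\Psi_{s,u}\,dX_u$. By (3.1), $\mathbf D_sU(H)=P_TJ_{s,T}$ for a.e. $s$. Itô's product rule for the square-integrable martingales $P$ and $J_{s,\cdot}$ reads

$$\mathbf D_sU(H)=P_sh_s+\int_s^T\big(P_t\Psi_{s,t}+J_{s,t}Z_t^\top\big)\,dX_t+\Gamma_s,$$

and the stochastic integral is a true martingale. Apply $\mathcal R_t$ for $t>s$, using the Clark–Ocone formula on the left:

$$E[\mathbf D_t\mathbf D_sU(H)|\mathcal F_t]=P_t\Psi_{s,t}^\top+Z_tJ_{s,t}^\top+\kappa_{s,t}\qquad\text{a.e.}$$

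Averaging over $s$ gives

$$\tau^e=\varphi^e+P\,(A_e\Psi)^\top+Z\,(A_eJ-h)^\top.\tag{6.4}$$

By Lemma 3.2 and conditions 4 and 5, $A_e\Psi\to(\Psi_{t,t})_t$ in $\mathbb L^2$. Likewise $A_eJ\to h$ in $\mathbb L^2$, because $E|J_{s,t}-h_s|^2\le C(t-s)$. Since $P,Z\in\mathbb L^2$, (6.4) shows that $\tau^e$ converges weakly in $\mathbb L^1$ to

$$\tau_t=\varphi_t+P_t\Psi_{t,t}^\top=\varphi_t+{}^{\rm p}\{U'(H)(\mathbf D_th_t)^\top\}.$$

Finally, suppose that (D) holds. By Lemma 3.2 with $\alpha=1$, the averages of the kernel $\mathbf D_t\mathbf D_sU(H)$ converge in $\mathbb L^1$ to $\mathbf D_{t+}\mathbf D_tU(H)$. Their predictable projections are the $\tau^e$, and projection is a contraction of $\mathbb L^1$. Hence $\tau_t={}^{\rm p}\{\mathbf D_{t+}\mathbf D_tU(H)\}$. ∎

## 7 Auxiliary proofs

*Proof of Lemma 3.1.* In discrete time this is the fundamental theorem of calculus. In continuous time, let $(t_k)$ be the $n$-th dyadic partition of $[0,T]$ and let $\lfloor t\rfloor_n$ be its last point strictly before $t$. Put $\eta^n=\sum_k(\eta_{t_{k+1}}-\eta_{t_k})1_{[t_k,T]}$. The map $(v_k)\mapsto f(x+\sum_kv_k1_{[t_k,T]})$ has continuous partial derivatives, so

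$$f(x+\eta^n)-f(x)=\int_0^1\!\!\int_0^T\langle\mathbb D_{\lfloor t\rfloor_n}f(x+u\eta^n),\dot\eta_t\rangle\,dt\,du .$$

Since $\eta^n\to\eta$ uniformly, dominated convergence gives the claim with $\mathbb D_{t-}$ in place of $\mathbb D_t$. A function with left limits everywhere differs from them at only countably many points. ∎

*Proof of Proposition 4.10.* We construct a second derivative that oscillates so fast near the diagonal that its averages miss its pointwise limit. Take $d=1$, $T=3$, $\gamma=4/3$, $U(x)=x^2/2$ and $L(u)=u^3$. Set

$$a_n=2^{-4n},\qquad l_n=2^{-24n},\qquad b_n=2^nl_n^{1/4}=2^{-5n}.$$

*Construction.* Let $\mathcal C_0=[0,1)$. Cut $\mathcal C_{n-1}$ into finitely many cells $[\alpha,\beta)$ of length at most $l_{n+1}^3$. Remove the last fraction $2^{-n}$ of each cell to obtain $\mathcal C_n$. The set $\mathcal C=\bigcap_n\mathcal C_n$ has measure $|\mathcal C|=\prod_{n\ge1}(1-2^{-n})>0$. The step function

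$$\rho_n=1_{\mathcal C_{n-1}}-2^n1_{\mathcal C_{n-1}\setminus\mathcal C_n}$$

is right-continuous, is bounded by $2^n$, and has mean zero on each cell. For every $s$, we have $\rho_n(s)=1_{\mathcal C}(s)$ for all large $n$.

For martingales $M,M'$ define

$$W_t^n(M)=\int_{t-l_n}^{t-l_{n+1}}\rho_n\,dM,\qquad B_n(M,M')=\int_0^2W^n_t(M)\,dM'_t .$$

Let $Q_n=B_n(X,X)$. This is given by a single function of the path under all continuous martingale laws (Karandikar, 1995). For a large integer $k$, put

$$F=\sum_{n\ge k}a_n\sin(Q_n/a_n),\qquad h_t=(1+F)1_{[2,3]}(t),\qquad H=(1+F)(X_3-X_2).$$

*Conditions 4–6.* We have

$$\mathbf D_sQ_n=W_s^n(X)+\rho_n(s)(X_{s+l_n}-X_{s+l_{n+1}}).\tag{7.1}$$

The process $2^{-n}\int\rho_n\,dX$ is a Brownian motion run on a deterministic $1$-Lipschitz clock. The $\frac14$-Hölder norm of Brownian motion has all moments. So $\sup_s|W^n_s(X)|$, $\sup_s|\mathbf D_sQ_n|$ and $Q_n$ are $O(b_n)$ in every $L^\alpha$, $\alpha<\infty$.

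It follows that $\mathbf D_sF=\sum_{n\ge k}\cos(Q_n/a_n)\mathbf D_sQ_n$ is right-continuous in $s$ and that its supremum has all moments. It vanishes for $s\ge2$. As $\Psi_{s,t}=\mathbf D_sF\,1_{\{t\ge2\}}$, conditions 4 and 5 hold.

For $t>s$,

$$\mathbf D_t\mathbf D_sF=\sum_{n\ge k}\cos(Q_n/a_n)\,\rho_n(s)1_{\{l_{n+1}<t-s\le l_n\}}-\sum_{n\ge k}a_n^{-1}\sin(Q_n/a_n)\,\mathbf D_sQ_n\,\mathbf D_tQ_n .$$

Termwise differentiation is justified by $\sum2^nl_n^{1/2}<\infty$ and $\sum b_n^2/a_n<\infty$. The first sum has at most one non-zero term, and it tends to $1_{\mathcal C}(s)$ in every $L^\alpha$ as $t\downarrow s$. The second sum converges in every $L^\alpha$, uniformly in $s$ and $t$. This gives condition 6.

*Condition 2.* Fix an admissible coupling and let $S_n=B_n(X,M)+B_n(M,X)$. The BDG and Hölder inequalities give

$$\|B_n(X,M)\|_{3/2}\le Cb_n\varepsilon,\qquad\|B_n(M,X)\|_2\le2^nl_n^{1/2}\varepsilon,\qquad\|B_n(M,M)\|_1\le C2^n\varepsilon^2.\tag{7.2}$$

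We claim that $\int\mathbf D_sQ_n\,m_s^e\,ds\to S_n$ in $L^{4/3}$ as $e\to0$, with norm at most $Cb_n\varepsilon$ for all $e\le1$.

By the classical stochastic Fubini theorem, the first term of (7.1) contributes $\int A_e(W^n(X))\,dM$. This obeys the first bound in (7.2) and tends to $B_n(X,M)$.

The second term contributes $\int\rho_ng\,ds$, where $g_s=(X_{s+l_n}-X_{s+l_{n+1}})m^e_s$. If $e\le l_{n+1}$, then $m_s^e$ is known at time $s+l_{n+1}$, so

$$\int\rho_ng\,ds=\int_0^2\Big(\int A_e\big(\rho_n1_{[t-l_n,\,t-l_{n+1}]}\big)\,dM\Big)dX_t .$$

The inner integrand is bounded by $2^n1_{[t-l_n,t]}$ and converges a.e. Hence this expression obeys the second bound in (7.2) and tends to $B_n(M,X)$.

If $e>l_{n+1}$, let $\mathfrak m(I)=E\int_Id[M]$. For $s,s'$ in one cell $I$, Hölder's inequality gives

$$\|g_s-g_{s'}\|_{4/3}\le Cl_{n+1}^{-1}\big(|I|^{1/2}\varepsilon+\mathfrak m(I)^{1/2}+\mathfrak m(I+e)^{1/2}\big).$$

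The function $\rho_n$ has mean zero on each cell, and $|I|\le l_{n+1}^3$. Summing over cells with the Cauchy–Schwarz inequality yields $\|\int\rho_ng\,ds\|_{4/3}\le C2^nl_{n+1}^{1/2}\varepsilon$. This proves the claim.

Summing over $n$, we obtain condition 2 with

$$K_t=1_{\{t\ge2\}}\sum_{n\ge k}\cos(Q_n/a_n)S_n,\qquad \|K_t\|_{4/3}\le Cb_k\varepsilon .$$

*Conditions 3 and 1.* We have $Q_n(Y)=Q_n+S_n+B_n(M,M)$. Also, for all real $x,y,z$,

$$|\sin(x+y+z)-\sin x-y\cos x|\le2|y|^{9/8}+2|z|^{3/4}.$$

With (7.2) these give

$$\|F(Y)-F-K_2\|_{4/3}\le C\sum_na_n\Big[\Big(\frac{b_n\varepsilon}{a_n}\Big)^{9/8}+\Big(\frac{2^n\varepsilon^2}{a_n}\Big)^{3/4}\Big]\le C(\varepsilon^{9/8}+\varepsilon^{3/2}),$$

which is condition 3. Since $F$ is bounded, $E|F(Y)-F|^2\le CE|F(Y)-F|^{4/3}=O(\varepsilon^{4/3})$, which is condition 1.

*Comparison.* Let $k\to\infty$, so that $F\to0$ uniformly. Here $Z=h$, and (6.1) gives

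$$|\Lambda(\pi)|\le\big(Cb_k+\sup|1+F|^2\big)\varepsilon .$$

The true sensitivity is therefore at most $L^*(1+o(1))$.

On the other hand, $\mathbf D_th_t=0$. Moreover $\mathbf D_sF\to0$ and $\mathbf D_{s+}\mathbf D_sF\to1_{\mathcal C}(s)$ in every $L^\alpha$, uniformly in $s$, while

$$\mathbf D_{s+}\mathbf D_sU(H)=(X_3-X_2)^2\big((\mathbf D_sF)^2+(1+F)\mathbf D_{s+}\mathbf D_sF\big)+(1+F)^21_{\{s\ge2\}} .$$

So the process in (1.3) tends to $1_{\mathcal C}+1_{[2,3]}$ in $\mathbb L^2$, and its norm tends to $\sqrt{1+|\mathcal C|}>1$. Since $L^*$ is strictly increasing on $[0,\infty)$, (1.3) fails for large $k$. ∎

## References

Acciaio, B., Backhoff-Veraguas, J. and Zalashko, A. (2020). Causal optimal transport and its links to enlargement of filtrations and continuous-time stochastic optimization. *Stochastic Process. Appl.* 130, 2918–2953.

Acciaio, B., Bartl, D., Grass, A., Hou, S. and Pammer, G. (2026). Sensitivity of multiperiod optimization in the adapted Bures–Wasserstein space. arXiv:2612.24152.

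Bartl, D., Drapeau, S., Obłój, J. and Wiesel, J. (2021). Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proc. R. Soc. A* 477, 20210176.

Bartl, D., Neufeld, A. and Park, K. (2023). Sensitivity of robust optimization problems under drift and volatility uncertainty. arXiv:2311.11248.

Bartl, D. and Wiesel, J. (2023). Sensitivity of multiperiod optimization problems with respect to the adapted Wasserstein distance. *SIAM J. Financial Math.* 14, 704–720.

Cont, R. and Lim, F. R. (2024). Causal transport on path space. arXiv:2412.02948.

[JO] Jiang, Y. and Obłój, J. (2024). Sensitivity of causal distributionally robust optimization. arXiv:2408.17109.

Karandikar, R. L. (1995). On pathwise stochastic integration. *Stochastic Process. Appl.* 57, 11–18.

Karatzas, I., Ocone, D. L. and Li, J. (1991). An extension of Clark's formula. *Stochastics Stochastics Rep.* 37, 127–131.

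Lassalle, R. (2018). Causal transport plans and their Monge–Kantorovich problems. *Stoch. Anal. Appl.* 36, 452–484.

Nendel, M. and Sgarabottolo, A. (2022). A parametric approach to the estimation of convex risk functionals based on Wasserstein distance. Preprint.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Russo, F. and Vallois, P. (1993). Forward, backward and symmetric stochastic integration. *Probab. Theory Related Fields* 97, 403–421.

Sauldubois, N. (2026). Higher-order sensitivity analysis of Wasserstein and adapted Wasserstein distributionally robust optimization problems. arXiv:2609.25345.

Sauldubois, N. and Touzi, N. (2024). First order martingale model risk and semi-static hedging. arXiv:2410.06906.

Soner, H. M., Touzi, N. and Zhang, J. (2011). Quasi-sure stochastic analysis through aggregation. *Electron. J. Probab.* 16, 1844–1879.
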